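# Differential Privacy Protects Infection Status on Every Contact Network, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contagion is the standard example of correlated data defeating Differential Privacy (DP): a noisy case count can hide that Alice was surveyed and still reveal that she is infected. We show that, for Reed–Frost (independent cascade) outbreaks, this failure has a sharp threshold that is uniform over contact networks. Suppose each person is infected from outside with hazard at least $\eta$. If $\epsilon<\eta$, no output of any $\epsilon$-DP mechanism changes anyone's probability of being infected by more than a factor $(\eta+\epsilon)/(\eta-\epsilon)$. This holds for every undirected network, every population size and all transmission rates, including those above the epidemic threshold. If $\epsilon>\eta$, no finite factor works. A second bound covers approximate DP and needs no lower bound on imports. Finally, we study repeated outbreaks controlled by an arbitrary Reinforcement Learning (RL) agent. We find the exact rate of carried-over infection below which a fixed per-step budget gives any desired level of status privacy over an unlimited horizon. The proofs rest on a new comparison inequality for tilted bond percolation.

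## 1 Introduction

Yang-Zhao and Ng (2024) study RL agents that control an epidemic from privatized population statistics. They show that DP hides who was sampled. Their Example 4 shows that it need not hide who is infected: in a close community a contagious flu reaches almost everyone or almost no one, and a noisy count tells the two cases apart. They therefore give guarantees for participation only.

Infection status is usually the more sensitive secret, so we ask when it can be protected. The answer rests on the fact that contacts transmit in both directions. A group of $k$ people who share one outcome weakens $\epsilon$-DP by a factor $e^{\epsilon k}$. The same group also has $k$ chances to import the disease, so it escapes with probability at most $e^{-\eta k}$. For a single known group the second effect wins when $\epsilon<\eta$. In a network the groups are random, and a release also carries evidence about how they formed. We prove that the threshold is nevertheless unchanged.

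### 1.1 Related Work

The weakness of DP under correlation was emphasized by Kifer and Machanavajjhala (2011), who later introduced Pufferfish privacy (2014). Flu status on a network is a motivating example for the Wasserstein mechanism of Song et al. (2017). Bai et al. (2026) translate DP into Pufferfish guarantees once the secret's influence on the other records has been bounded.

The closest positive results are due to Ghosh and Kleinberg (2017). They bound the leakage of every DP mechanism under a Dobrushin-type condition of weak dependence. For log-supermodular priors they show that a noisy sum is the worst mechanism, and they exhibit phase transitions by viewing a mechanism as an external field on a spin system. We borrow this viewpoint, and their reduction to a noisy sum for one half of our main theorem. Outbreak distributions satisfy neither of their hypotheses in general.

The closest negative results are due to Rezaei et al. (2021). For supercritical independent cascades they attack statuses through the giant component, and show that the Wasserstein mechanism adds noise linear in the population size. They ask whether small changes to their assumptions could restore privacy. We show that noise of order $N/s$ suffices when $N$ people are seeded independently with $s$ seeds in expectation.

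Our proofs use the ghost vertex of percolation theory (see Aizenman and Barsky, 1987) and an inequality of van den Berg et al. (2006). The form of our bound for approximate DP was suggested by a three-point conjecture of Gladkov and Zimin (2024); see also Gladkov (2024). That conjecture corresponds to releasing one other person's status, whereas our concern is with arbitrary mechanisms.

### 1.2 Contributions

We address three questions.

1. When does DP protect infection status on all contact networks?
2. What remains true for approximate DP, or when imports are rare?
3. Does the protection survive feedback control over a long horizon?

Theorem 1 answers the first. For $\epsilon<\eta$ and every output $y$,
$$
\frac{\eta-\epsilon}{\eta+\epsilon}\;\le\;\frac{\log \mathbb P(\text{Alice is uninfected}\mid y)}{\log \mathbb P(\text{Alice is uninfected})}\;\le\;\frac{\eta+\epsilon}{\eta-\epsilon},
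$$
and the threshold $\epsilon=\eta$ is exact. To our knowledge, this is the first status guarantee for DP that is uniform over networks and transmission rates.

Theorem 2 answers the second. It bounds leakage in terms of the size of Alice's cluster *when she is uninfected*, so a giant outbreak does no harm in itself.

Theorem 3 answers the third. If infections carry over between steps with probability at most $\theta$, the threshold for horizon-free protection is $\theta\max_k ke^{-\eta k}=1$.

## 2 Preliminaries

### 2.1 Bond Percolation

In bond percolation on a finite graph, edges are open independently, with possibly different probabilities. A cluster is a connected component of the open subgraph, and $u\leftrightarrow v$ means that $u$ and $v$ share a cluster. Given the vertex set of one vertex's cluster, the edges with no end in it keep their original law.

We use Harris's inequality: two increasing, or two decreasing, functions of independent bits are nonnegatively correlated. We also use its conditional form.

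**Lemma 1** (van den Berg et al., 2006, Theorem 1.3). *Let $s$ be a vertex and $X$ a set of vertices not containing $s$. Conditionally on $s\not\leftrightarrow X$, any two increasing functions of the cluster of $s$ are nonnegatively correlated.*

### 2.2 Differential Privacy

The data is the set $I\subseteq V$ of infected people. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(I)\in\Omega)\le e^\epsilon\,\mathbb P(\mathcal M(I')\in\Omega)+\delta$$
for all $\Omega$ whenever $I$ and $I'$ differ in one person. It is $\epsilon$-DP if $\delta=0$ (Dwork et al., 2006). We take outputs to be discrete.

Call a positive function $f$ on subsets of $V$ **$\lambda$-regular** if changing one person changes $\log f$ by at most $\lambda$. Under $\epsilon$-DP, the likelihood of each possible output is $\epsilon$-regular.

### 2.3 Pufferfish Privacy

Given a class of priors on $I$, a mechanism is $\nu$-Pufferfish private for the status of $i$ if
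$$
\left|\log\frac{\mathbb P(\mathcal M(I)=y\mid i\in I)}{\mathbb P(\mathcal M(I)=y\mid i\notin I)}\right|\le\nu
$$
for every possible output $y$ and every prior in the class under which both statuses are possible.

## 3 Problem Setting

### 3.1 Model

A **network** consists of a set $V$ of $N$ people, contact weights $w_{uv}=w_{vu}\in[0,\infty]$, and import hazards $h_v\in[0,\infty]$. It has **floor** $\eta$ if all $h_v\ge\eta$.

Independently, each edge $uv$ is open with probability $1-e^{-w_{uv}}$, and each person $v$ is a seed with probability $1-e^{-h_v}$. The infected set $I$ is the union of the clusters that contain a seed. This is the final state of a Reed–Frost epidemic, or equivalently of an undirected independent cascade.

Write $C_i$ for the cluster of $i$, $C_A$ for the union of the clusters meeting $A$, and $h(B)=\sum_{v\in B}h_v$.

The **controlled process** follows the interaction of environment, curator and agent in Yang-Zhao and Ng (2024), with one outbreak per step. Set $I_0=\emptyset$ and fix $\theta\in[0,1)$. For $t=1,\dots,T$:

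1. The agent chooses an intervention using earlier releases and its own randomness. The history of interventions and releases determines a network $(w_t,h_t)$ with floor $\eta$, and carry-over probabilities $\theta_{t,v}\le\theta$.
2. Each $v\in I_{t-1}$ independently becomes an additional seed with probability $\theta_{t,v}$. An outbreak on the network produces $I_t$.
3. The curator releases $\mathcal M_t(I_t)$. The mechanism $\mathcal M_t$ is $\epsilon$-DP, uses fresh randomness, and may depend on the history.

Step 3 covers their projected Laplace mechanism, applied to a fresh sample drawn independently of the statuses.

### 3.2 Formalizing Status Privacy

**Definition 1.** Let $a\ge1$. A mechanism is **$a$-status private** on a network if, for every person $i$ and every possible output $y$,
$$
\mathbb P(i\notin I)^{a}\;\le\;\mathbb P(i\notin I\mid \mathcal M(I)=y)\;\le\;\mathbb P(i\notin I)^{1/a}.
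$$

Equivalently, the hazard $H_i=-\log\mathbb P(i\notin I)$ changes by at most a factor $a$. The attacker knows the network, and the curator need not.

**Lemma 2.** *Under $a$-status privacy, the posterior probability that $i$ is infected is within a factor $a$ of the prior. The mechanism is also $\nu$-Pufferfish private for $i$ with $\nu=(a-1)(1+H_i)$, and $H_i\le h_i+\sum_v w_{iv}$.*

*Proof.* For $q\in[0,1]$ we have $1-q^a\le a(1-q)$ and $1-q^{1/a}\ge(1-q)/a$, which gives the first claim.

The log-odds of infection at hazard $H$ are $\log(e^H-1)$, with derivative at most $1+1/H$. They therefore move by at most $(a-1)H_i+\log a\le\nu$. By Bayes' rule, this movement is the log-likelihood ratio.

Finally, $i$ is uninfected if she is not a seed and all her edges are closed. ∎

So Alice's Pufferfish guarantee depends only on her own contacts and import hazard.

For the controlled process, let $\tau$ be a complete transcript of interventions and releases. Let $\mathbb P_\tau$ be the law of the epidemic run with the parameters specified by $\tau$ held fixed. This baseline accounts for the physical effect of the interventions but draws no inference from the data. The process is $b$-status private if, for all $i$, $t$ and $\tau$,
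$$
\mathbb P_\tau(i\notin I_t)^{b}\le \mathbb P(i\notin I_t\mid\tau)\le \mathbb P_\tau(i\notin I_t)^{1/b}.
$$

**Example 1** (Close community). Take all $w_{uv}=\infty$ and all $h_v=\eta$. Release whether $|I|+\mathrm{Lap}(1/\epsilon)\le0$. The answer "yes" has likelihood $\frac12e^{-\epsilon|I|}$. It changes each person's hazard from $\eta N$ to
$$\log\big(1+(e^{\eta N}-1)e^{-\epsilon N}\big).$$
As $N\to\infty$, the ratio of posterior to prior hazard tends to $\max(0,1-\epsilon/\eta)$. If $\epsilon>\eta$, the prior probability of infection tends to $1$ and the posterior tends to $0$.

## 4 Status Privacy of Differentially Private Mechanisms

### 4.1 Privacy Analysis

**Theorem 1.** *If $0<\epsilon<\eta$, every $\epsilon$-DP mechanism is $a$-status private on every network with floor $\eta$, where*
$$
a=1+\frac{2\epsilon}{\eta-\epsilon}=\frac{\eta+\epsilon}{\eta-\epsilon}.
$$
*No $a<1+\epsilon/(\eta-\epsilon)$ has this property. If $\epsilon\ge\eta$, no finite $a$ has it.*

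Thus the close community is the worst of all networks, up to a factor of two in $a-1$.

*Proof (sketch).* The full proof is in Appendix A. An output tilts the outbreak law by a regular function. We switch on the edges leaving a set of people continuously, and compare the set's tilted and untilted hazards. The key estimate says that the tilt distorts the rate of an edge by at most $\epsilon/\eta$ times the relative effect of that edge on the set's escape weight. This prevents the ratio of the hazards from crossing $a$ or $1/a$, however many edges there are. One direction of the estimate comes from induction on the network, and the other from Lemma 1 with two ghost vertices. ∎

The next result needs neither a floor nor pure DP. In exchange, its guarantee is additive.

**Theorem 2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP. On any network, let $q=\mathbb P(i\notin I)\in(0,1)$ and*
$$
\chi=\mathbb E\big[\min\{1,(\epsilon+\delta)|C_i|\}\,\mathbf 1\{i\notin I\}\big].
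$$
*Then, for every set $\Omega$ of outputs,*
$$
\big|\mathbb P(\mathcal M(I)\in\Omega\mid i\in I)-\mathbb P(\mathcal M(I)\in\Omega\mid i\notin I)\big|\le\frac{32\,\chi\log(e/\chi)}{q(1-q)}.
$$

The proof is in Appendix B. With floor $\eta$ we always have $\chi\le(\epsilon+\delta)/(e\eta)$, but $\chi$ can be much smaller.

**Example 2** (Homogeneous mixing). Let $w_{uv}=c/N$ for a fixed $c>1$, and let $h_v=s/N$. By the standard exploration of a random graph (Alon and Spencer, 2016, Chapter 11), there is $\gamma>0$ such that $\mathbb P(|C_i|=k)$ decays exponentially in $k$ for $k\le\gamma N$. A larger cluster is unseeded with probability at most $e^{-\gamma s}$. Hence $\chi\le O_c(\epsilon+\delta)+e^{-\gamma s}$. A large constant number of seeds and a small constant budget therefore make the leakage small at every large population size.

### 4.2 Privacy under Feedback Control

Carry-over lets one person's status seed a later cluster, whose members seed further clusters. Define
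$$
G(s)=\max_{k\in\mathbb N}ke^{-sk}\le\frac1{es},\qquad R=\theta\,G(\eta).
$$
The number $R$ acts as a reproduction number for information about a status.

**Theorem 3.** *Fix $\eta>0$ and $\theta\in[0,1)$.*

*(i) If $R<1$, then for all sufficiently small $\epsilon$, every controlled process is $b$-status private with $b=1+O_{\eta,\theta}(\epsilon)$. The bound and the range of $\epsilon$ do not depend on $N$, $T$, the networks or the agent. In particular, if $\theta\le1-e^{-\eta}$ and $\epsilon\le\eta/12$, then $b=1+21\epsilon/\eta$ suffices.*

*(ii) If $R>1$, there is $b_0>1$ such that, for every $\epsilon>0$, some controlled process is not $b_0$-status private. That process makes only one informative release.*

*Proof (sketch).* The full proof is in Appendix C. For (i), a backward recursion shows that the likelihood of all future releases stays regular. A forward recursion, using a version of Theorem 1 for sets, controls what past releases contribute. For (ii), a tree of communities amplifies one status through a supercritical branching process. ∎

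### 4.3 Utility Analysis

By Theorem 1, the Laplace mechanism releases the case count with $a$-status privacy and expected absolute error
$$\frac{a+1}{(a-1)\eta}.$$
This error does not grow with $N$. For $\eta=0.01$ and $a=1.1$ it is 2,100 cases, about 0.2% of the largest population simulated by Yang-Zhao and Ng (2024).

With $\eta=s/N$ and $\nu\le 1$, Lemma 2 gives $\nu$-Pufferfish privacy to everyone with $H_i\le H$, at error $O\big((1+H)N/(s\nu)\big)$. For fixed $H$ and $\nu$, this is $o(N)$ whenever $s\to\infty$. The giant-component attack fails here because a very low count is at least as well explained by the Laplace tail as by an unseeded giant.

For control, Yang-Zhao and Ng protect participation with a per-step budget of order $T^{-1/2}$. When $R<1$, Theorem 3 protects status with a constant per-step budget, whichever RL algorithm is used.

## 5 Limitations and Future Work

We assume that transmission is symmetric and that each outbreak is observed after it has run its course. Neither assumption can simply be dropped. Consider a star with certain transmission that is either directed away from the centre, or observed after one round of spread. If the centre is a seed, everyone is infected. Otherwise only the seeded leaves are infected, along with possibly the centre. Any count with error $o(N)$ distinguishes these cases.

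Our theorems therefore do not cover the step-by-step SEIRS dynamics simulated by Yang-Zhao and Ng (2024), for which a guarantee must restrict the network. They also do not cover random infectious periods or immunity.

As usual in Pufferfish privacy, the guarantees hold for each fixed prior. They do not limit learning about unknown network parameters, or cover attackers who already know other people's statuses. Closing the factor of two in Theorem 1, and the case $R=1$ of Theorem 3, remain open.

### Impact Statement

These results let a curator set a DP budget from an import rate without knowing the contact network. The import floor is a modelling assumption, and overestimating it overstates the protection.

# Appendix

## A Proof of Theorem 1

Throughout this appendix the network has floor $\eta$, and
$$0<\lambda<\eta,\qquad \kappa=\lambda/\eta,\qquad a=\frac{1+\kappa}{1-\kappa}.$$
For a positive function $f$, let $\mathbb P_f$ be the law with density $f(I)/\mathbb E f(I)$. We prove the following statement, which Appendix C also uses.

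**Proposition 1.** *Let $f$ be $\lambda$-regular, $A\subseteq V$, and $q=\mathbb P(A\cap I=\emptyset)$. Then*
$$
(1+\kappa)^{-|A|}\,q^a\le\mathbb P_f(A\cap I=\emptyset)\le q^{1/a}.
$$
*If $|A|=1$, the factor $(1+\kappa)^{-|A|}$ can be omitted.*

Taking $f(I)=\mathbb P(\mathcal M(I)=y)$ and $\lambda=\epsilon$ gives the first claim of Theorem 1. Example 1 gives the other two.

### A.1 Additional Lemmas

We use two elementary facts here and in Appendix B.

* **Edge derivative.** Let $F$ be the expectation of a function of the configuration, and let $F^+$ be its value with edge $e$ forced open. Then $\partial F/\partial w_e=F^+-F$.
* **Barrier principle.** If $\varphi$ is differentiable on $[0,\infty)$, $\varphi(0)\le0$, and $\varphi'\le0$ wherever $\varphi>0$, then $\varphi\le0$ everywhere.

**Lemma 3.** *Let $\beta,x\in(0,1]$.*

*(i) $\beta(1-\beta^\kappa)\le\kappa(1-\beta)\beta^\kappa\le\kappa(1-\beta)$.*

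*(ii) Let $|c|<1$ and $p=(1+c)/(1-c)$. The quantity*
$$p(1-x)-\frac{(1+c)(1-x^p)}{1+cx^p}$$
*is nonnegative if $c\ge0$ and nonpositive if $c\le0$.*

*Proof.* (i) By concavity, $\beta^{1-\kappa}\le\kappa+(1-\kappa)\beta$. Subtract $\beta$ and multiply by $\beta^\kappa$.

(ii) Multiplying by $(1+cx^p)/p>0$ gives $g(x)=c-x+x^p-cx^{p+1}$. Since $c(p+1)=p-1$, we have $g(1)=g'(1)=0$ and $g''(x)=p(p-1)x^{p-2}(1-x)$. Finally, $p-1$ has the sign of $c$. ∎

**Lemma 4** (One extra seed). *Let $f$ be $\lambda$-regular and $\rho=\max_{k\in\mathbb N} e^{-\eta k}(e^{\lambda k}-1)$. Then, for every $v$,*
$$
\frac1{1+\rho}\le\frac{\mathbb E f(I\cup C_v)}{\mathbb E f(I)}\le1+\rho,\qquad\text{and}\qquad \rho\le\min\{\kappa,\ \lambda G(\eta-\lambda)\}.
$$

*Proof.* Condition on the edges and on the seeds outside $C_v$. Put $k=|C_v|$, $\beta=e^{-h(C_v)}\le e^{-\eta k}$, and $r=f(I\setminus C_v)/f(I\cup C_v)\in[e^{-\lambda k},e^{\lambda k}]$.

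The conditional mean of $f(I)$ is $(1-\beta+\beta r)f(I\cup C_v)$. The factor $1-\beta+\beta r$ is at most $1+\rho$. By convexity, its reciprocal is at most $1-\beta+\beta/r\le1+\rho$. Averaging gives the first claim.

The bounds on $\rho$ follow from Lemma 3(i) at $\beta=e^{-\eta k}$, and from $e^{\lambda k}-1\le\lambda ke^{\lambda k}$. ∎

### A.2 The Comparison Inequality

By continuity, it suffices to prove Proposition 1 when all weights and hazards are finite. For a positive function $f$ and an exponent $s>0$, define
$$
\alpha=e^{-h(C_A)},\qquad Z=\mathbb E f(I\cup C_A),\qquad W=\mathbb E\big[\alpha^s f(I\cup C_A)\big].
$$
Note that $q=\mathbb E\alpha$. Let $f_*(J)=e^{-\kappa h(J)}$.

**Lemma 5.**

*(a) If $f$ is $\lambda$-regular and $s=1+\kappa$, then $W/Z\ge q^a$.*

*(b) If $f=f_*$ and $s=1-\kappa$, then $W/Z\le q^{1/a}$.*

*Proof.* We use induction on $|V\setminus A|$, over all networks and, in (a), all $\lambda$-regular $f$.

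If all edges between $A$ and $V\setminus A$ have weight zero, then $C_A=A$ and $W/Z=q^s$. Both claims then hold, because $1+\kappa\le a$ and $1-\kappa\ge1/a$. This includes the case $A=V$.

Now raise the weights of these edges one at a time. It suffices to show that each claim is preserved while we raise one edge from $A$ to a vertex $v\notin A$. Forcing this edge open has the same effect on $Z$, $W$ and $q$ as replacing $A$ by $A\cup\{v\}$. So the induction hypothesis applies to $Z^+,W^+,q^+$. Put
$$
z=Z^+/Z,\qquad u=W^+/W,\qquad x=q^+/q\in(0,1].
$$
The derivatives of $\log Z$, $\log W$ and $\log q$ in the edge weight are $z-1$, $u-1$ and $x-1$.

If $C_v$ meets $A$, adding $v$ to $A$ changes nothing. Otherwise $C_v=B$ for some $B$ disjoint from $A$. For such $B$, write $\pi_B=\mathbb P(C_v=B)$ and $\beta=e^{-h(B)}$. On the induced network $V\setminus B$, let $Z_0,W_0$ be the quantities above for the function $f$, and let $Z_1,W_1$ be those for $f(\cdot\cup B)$. We suppress their dependence on $B$. Since $B$ is unseeded with probability $\beta$,
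$$
Z^+-Z=\sum_B\pi_B\,\beta(Z_1-Z_0),\qquad
W-W^+=\sum_B\pi_B\big[\beta W_0+(1-\beta-\beta^s)W_1\big].\tag{1}
$$

**Part (a).** Let $\varphi=\log(Z/W)+a\log q$. Suppose $\varphi>0$, that is, $W/Z<q^a$.

Since $\lambda|B|\le\kappa h(B)$, regularity gives $Z_0\ge\beta^\kappa Z_1$ and $W_0\ge\beta^\kappa W_1$. By (1) and Lemma 3(i),
$$
Z^+-Z\le\kappa\sum_B\pi_B(1-\beta)Z_1,\qquad W-W^+\ge\sum_B\pi_B(1-\beta)W_1.
$$
Deleting $B$ can only increase the probability that $A$ escapes infection. The induction hypothesis on $V\setminus B$ therefore gives $W_1/Z_1\ge q^a>W/Z$. Hence
$$
z-1\le\kappa(1-u).\tag{2}
$$
The induction hypothesis for $A\cup\{v\}$ gives $W^+/Z^+\ge(xq)^a\ge x^aW/Z$, so $u\ge zx^a$. Substituting in (2) yields $z\le(1+\kappa)/(1+\kappa x^a)$. Thus
$$
\varphi'=z-u-a(1-x)\le\frac{(1+\kappa)(1-x^a)}{1+\kappa x^a}-a(1-x)\le0,
$$
by Lemma 3(ii) with $c=\kappa$. The barrier principle proves (a).

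**Part (b).** Here $Z_1=\beta^\kappa Z_0$ and $W_1=\beta^\kappa W_0$. By (1) and Lemma 3(i),
$$
\begin{aligned}
Z-Z^+&=\sum_B\pi_B\,\beta(1-\beta^\kappa)Z_0,\\
W-W^+&=\sum_B\pi_B(1-\beta)\beta^\kappa W_0\ \ge\ \frac1\kappa\sum_B\pi_B\,\beta(1-\beta^\kappa)W_0.
\end{aligned}\tag{3}
$$

To compare these sums, add two vertices $\mathsf g$ and $\mathsf j$. Join $\mathsf g$ to the seeds. Join $\mathsf j$ to each $v'\in V$ independently with probability $1-e^{-\kappa h_{v'}}$. The sets $I$, $C_A$ and $C_v$ keep their meanings in the original network.

Let $E=\{\mathsf j\not\leftrightarrow A\cup\{\mathsf g\}\}$. This event holds exactly when $\mathsf j$ has no open edge to $I\cup C_A$. Therefore
$$
\mathbb P(E)=Z,\qquad \mathbb E[\alpha^s\mathbf 1_E]=W.
$$
On $E$, we have $v\leftrightarrow\mathsf j$ exactly when $C_v$ avoids $A$, is unseeded, and has an open edge to $\mathsf j$. So (3) reads
$$
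\mathbb P(E,\ v\leftrightarrow\mathsf j)=Z-Z^+,\qquad
\mathbb E[\alpha^s\mathbf 1_E\mathbf 1_{v\leftrightarrow\mathsf j}]\le\kappa(W-W^+).
$$

On $E$, given that the cluster of $\mathsf j$ is $K$, the conditional mean of $\alpha^s$ is its mean in the network $V\setminus K$. This is increasing in $K$. It stays increasing if we extend it by the value $1$ to clusters meeting $A\cup\{\mathsf g\}$. The indicator of $v\leftrightarrow\mathsf j$ is also increasing in $K$. Lemma 1 now gives
$$\frac WZ\cdot\frac{Z-Z^+}{Z}\le\frac{\kappa(W-W^+)}Z,$$
that is,
$$
1-z\le\kappa(1-u).\tag{4}
$$

Let $\varphi=\log(W/Z)-\frac1a\log q$, and suppose $\varphi>0$. The induction hypothesis for $A\cup\{v\}$ gives $r:=u/z\le x^{1/a}$. By (4), $z\ge(1-\kappa)/(1-\kappa r)$. Since $(1-r)/(1-\kappa r)$ is decreasing in $r$,
$$
z-u=z(1-r)\ge\frac{(1-\kappa)(1-x^{1/a})}{1-\kappa x^{1/a}}\ge\frac{1-x}{a},
$$
where the last step is Lemma 3(ii) with $c=-\kappa$. Hence $\varphi'=u-z+(1-x)/a\le0$, and the barrier principle proves (b). ∎

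### A.3 Proof of Proposition 1

**Lower bound.** Take $Z,W$ as in Lemma 5(a). Conditioning on the edges and on the seeds outside $C_A$, and then using regularity,
$$
\mathbb E\big[f(I)\mathbf 1\{A\cap I=\emptyset\}\big]=\mathbb E[\alpha f(I\setminus C_A)]\ge W.
$$
Make the members of $A$ seeds one at a time, which preserves the floor. Lemma 4 then gives $\mathbb E f(I)\le(1+\kappa)^{|A|}Z$. With Lemma 5(a), this proves the general lower bound.

If $A=\{i\}$, then
$$\mathbb E[f(I)\mathbf 1\{i\in I\}]=\mathbb E[(1-\alpha)f(I\cup C_i)]\le Z-W.$$
Therefore $\mathbb P_f(i\notin I)\ge W/Z\ge q^a$.

**Upper bound.** In the network extended by $\mathsf g$ and $\mathsf j$, the law of $I$ given $\mathsf g\not\leftrightarrow\mathsf j$ is $\mathbb P_{f_*}$. On that event the cluster of $\mathsf g$ is $I\cup\{\mathsf g\}$.

By regularity, $f/f_*$ is increasing in $I$, while $\mathbf 1\{A\cap I=\emptyset\}$ is decreasing. Lemma 1 gives
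$$\mathbb P_f(A\cap I=\emptyset)\le\mathbb P_{f_*}(A\cap I=\emptyset).$$
Take $Z,W$ as in Lemma 5(b). Then
$$
\mathbb E\big[f_*(I)\mathbf 1\{A\cap I=\emptyset\}\big]=\mathbb E[\alpha f_*(I\setminus C_A)]=W,\qquad \mathbb E f_*(I)\ge Z.
$$
Hence $\mathbb P_{f_*}(A\cap I=\emptyset)\le W/Z\le q^{1/a}$. ∎

## B Proof of Theorem 2

**Proposition 2.** *On any network, let $\sigma_v\in(0,\infty)$ and $\sigma(B)=\sum_{v\in B}\sigma_v$. Suppose $f$ takes values in $[0,1]$ and $|f(J\cup B)-f(J)|\le1-e^{-\sigma(B)}$ for all $J,B$. Put*
$$q=\mathbb P(i\notin I),\qquad \xi=\mathbb E\big[(1-e^{-\sigma(C_i)})\mathbf 1\{i\notin I\}\big].$$
*Then*
$$
K:=\mathrm{Cov}\big(\mathbf 1\{i\notin I\},f(I)\big)\ \le\ \Psi:=4\xi+8\xi\log(q/\xi^2).
$$

*Proof.* By continuity, assume that all weights and hazards are finite, so that $0<\xi<q$. Mark each $v$ independently with probability $1-e^{-\sigma_v}$, and call a cluster marked if it contains a mark. Then $\xi=\mathbb P(i\notin I,\ C_i\text{ marked})$.

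We use induction on $|V|$. If $i$ is isolated, then $K\le q(1-e^{-\sigma_i})=\xi\le\Psi$.

Now raise the weights of the edges at $i$ one at a time, and consider the edge $iv$. Forcing it open amounts to merging $i$ and $v$ and adding their parameters $h$, $\sigma$ and $w$. The hypothesis on $f$ is inherited, so $K^+\le\Psi^+$ by induction.

By the barrier principle, it suffices to show that $K'\le\Psi'$ whenever $K>\Psi$. In that case $4\xi<K\le q$, so $q/(q-\xi)\le4/3$.

Put $m=\mathbb E f(I)$, $x=q^+/q$ and $u=\xi^+/\xi$. The edge derivative gives
$$
K'=K^+-K+(q^+-q)(m^+-m)\le\Psi^+-\Psi+q(1-x)|m^+-m|,
$$
$$
\Psi'=\Psi^+-\Psi+8\xi\big[(u\log u-u+1)+(u\log(u/x)-u+x)\big].
$$
Let $P=\sqrt u-\sqrt x$ and $S=1-\sqrt u$. For $t>0$ we have $u\log(u/t)-u+t\ge(\sqrt u-\sqrt t)^2$. It therefore suffices to prove
$$
q(1-x)|m^+-m|\le8\xi(P^2+S^2).\tag{5}
$$

**The effect of the edge on $\xi$.** We have $\xi^+=\xi+\xi_{\rm in}-\xi_{\rm out}$, where
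$$
\xi_{\rm out}=\mathbb P(i\notin I,\ v\in I,\ C_i\text{ marked}),\qquad
\xi_{\rm in}=\mathbb P(i,v\notin I,\ C_i\text{ unmarked},\ C_v\text{ marked}).
$$
Join a ghost vertex $\mathsf g$ to the seeds and condition on $i\not\leftrightarrow\mathsf g$. Given $C_i$, the probability that it is marked is increasing in $C_i$, and the probability that $v\in I$ is decreasing in $C_i$. Also $\mathbb P(v\in I\mid i\notin I)=1-x$. So Lemma 1 gives
$$\xi_{\rm out}\le\xi(1-x),\qquad\text{and hence}\qquad 0\le\xi_{\rm in}\le\xi(u-x).$$
In particular, $P\ge0$.

**The effect of the edge on $m$.** Opening $iv$ changes $I$ only if exactly one endpoint is infected, and it then adds the other endpoint's cluster. Therefore
$$
|m^+-m|\le\xi_{\rm out}+\mathbb P(i\in I,\ v\notin I,\ C_v\text{ marked}).
$$
Condition on $C_v$ being a given unseeded, marked set that avoids $i$. In the remaining network, $i$ is infected with probability at most $1-q$. Her cluster is unseeded and unmarked with probability at least $q-\xi$. The last term above is thus at most $\xi_{\rm in}(1-q)/(q-\xi)$. Combining these bounds,
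$$
q(1-x)|m^+-m|\le\xi\Big[q(1-x)^2+(1-q)\tfrac43(1-x)(u-x)\Big].
$$

Finally, $1-x\le2(1-\sqrt x)=2(P+S)$ and $u-x=P(P+2\sqrt x)$. Hence
$$
(1-x)^2\le8(P^2+S^2),\qquad (1-x)(u-x)\le P^2+4P(P+S)\le6(P^2+S^2).
$$
This proves (5). ∎

To deduce Theorem 2, assume $\epsilon+\delta>0$, since otherwise there is nothing to prove. Let $F(J)=\mathbb P(\mathcal M(J)\in\Omega)$ and $\sigma_v=\epsilon+\delta$. Changing one person changes $F$ by at most $\epsilon+\delta$, so
$$|F(J\cup B)-F(J)|\le\min\{1,\sigma(B)\}\le2(1-e^{-\sigma(B)}).$$
Apply Proposition 2 to $F/2$ and to $(1-F)/2$. Since $\xi\le\chi$ and $t\log(e/t)$ increases on $(0,1]$,
$$
\big|\mathrm{Cov}(\mathbf 1\{i\notin I\},F(I))\big|\le32\,\xi\log(e/\xi)\le32\,\chi\log(e/\chi).
$$
The left side equals $q(1-q)$ times the difference in Theorem 2. ∎

## C Proof of Theorem 3

### C.1 Below the Threshold

Put $\zeta=-\log(1-\theta)/\eta$. Suppose that $\lambda\in(0,\eta)$ and $\kappa=\lambda/\eta$ satisfy
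$$
\epsilon+\theta\lambda G(\eta-\lambda)\le\lambda,\qquad \kappa(1+2\zeta)<1.\tag{6}
$$
With $a=(1+\kappa)/(1-\kappa)$, we prove $b$-status privacy for
$$
b=\frac{a(1+\kappa\zeta)}{1-(a-1)\zeta}=\frac{(1+\kappa)(1+\kappa\zeta)}{1-\kappa-2\kappa\zeta}.\tag{7}
$$

This implies (i). If $R<1$, continuity of $G$ shows that $\lambda=2\epsilon/(1-R)$ satisfies (6) for small $\epsilon$, and then $b=1+O_{\eta,\theta}(\epsilon)$.

If $\theta\le1-e^{-\eta}$ and $\epsilon\le\eta/12$, take $\lambda=2\epsilon$. Then $\zeta\le1$, $\kappa\le1/6$, and $\theta G(\eta-\lambda)\le1/(e(1-\kappa))<1/2$. So (6) holds, and $b\le(1+\kappa)^2/(1-3\kappa)\le1+21\epsilon/\eta$.

**Future releases.** Fix $\tau$, and let $\ell_t(I_t)$ be the likelihood of its $t$-th release. The agent has no other access to the statuses. The posterior of $(I_1,\dots,I_T)$ is therefore $\mathbb P_\tau$ tilted by $\prod_t\ell_t(I_t)$. Define
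$$
F_T=\ell_T,\qquad F_t(J)=\ell_t(J)\,\mathbb E_\tau[F_{t+1}(I_{t+1})\mid I_t=J].
$$
Under the posterior, $(I_t)$ is a Markov chain whose $t$-th transition is the prior transition tilted by $F_t$. Given $I_{t-1}$, the prior transition is an outbreak with floor $\eta$, because carry-over only raises the hazards.

We claim that every $F_t$ is $\lambda$-regular. This holds for $t=T$, since $\epsilon\le\lambda$. Assume it for $t+1$. Adding $v$ to $J$ creates one extra seed with probability at most $\theta$. By Lemma 4 and convexity, the expectation defining $F_t$ changes by a factor in $[(1+\theta\rho)^{-1},1+\theta\rho]$. So $F_t$ is $(\epsilon+\theta\rho)$-regular, and (6) proves the claim.

**Past releases.** Let $q_t(A)=\mathbb P_\tau(A\cap I_t=\emptyset)$, and let $p_t(A)$ be the corresponding posterior probability. We show by induction on $t$ that, for all $A$,
$$
(1+\kappa)^{-|A|}q_t(A)^b\le p_t(A)\le q_t(A)^{1/b},\tag{8}
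$$
with the first factor omitted when $|A|=1$. This is trivial for $t=0$.

Let $\bar q$ be the mean of $\mathbb P_\tau(A\cap I_t=\emptyset\mid I_{t-1})$ when $I_{t-1}$ has its posterior law. Apply Proposition 1 given $I_{t-1}$, and then Jensen's inequality, to get
$$
(1+\kappa)^{-|A|}\bar q^{\,a}\le p_t(A)\le\bar q^{\,1/a}.
$$
Again the first factor can be omitted when $|A|=1$. So (8) follows once we show
$$
q_t(A)^{b/a}\le\bar q\le q_t(A)^{a/b}.\tag{9}
$$

Let $C$ be the set $C_A$ under the prior law of the step-$t$ edges, and put $\alpha=e^{-h_t(C)}$. Form $D\subseteq C$ by keeping each $v$ independently with probability $\theta_{t,v}$. Set
$$r=\mathbb E[q_{t-1}(D)\mid C],\qquad \bar r=\mathbb E[p_{t-1}(D)\mid C].$$
Then $q_t(A)=\mathbb E[\alpha r]$ and $\bar q=\mathbb E[\alpha\bar r]$. Considering the event $D=\emptyset$ gives $r\ge(1-\theta)^{|C|}\ge\alpha^\zeta$.

By (8) at time $t-1$ and Jensen's inequality, $\bar r\le r^{1/b}$. Both $(1+\kappa)^{-|D|}$ and $q_{t-1}(D)^b$ decrease in $D$. So (8), with the inequalities of Harris and Jensen, gives
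$$
\bar r\ge e^{-\kappa\theta|C|}r^b\ge\alpha^{\kappa\zeta}r^b.
$$

Write $X=-\log\alpha$ and $Y=-\log r\in[0,\zeta X]$, ignoring terms with $\alpha=0$, which contribute nothing. We have
$$
\frac ab(X+Y)\le X+\frac Yb\le-\log(\alpha\bar r)\le(1+\kappa\zeta)X+bY\le\frac ba(X+Y).
$$
The two middle inequalities are the bounds on $\bar r$. The two outer ones are linear in $Y$, so it is enough to check them at $Y=0$ and $Y=\zeta X$. There they follow from three consequences of (7):
$$
b\ge a(1+\kappa\zeta),\qquad b\ge a+(a-1)\zeta,\qquad 1+\kappa\zeta+b\zeta=\tfrac ba(1+\zeta).
$$
Thus $(\alpha r)^{b/a}\le\alpha\bar r\le(\alpha r)^{a/b}$, and Jensen's inequality gives (9). The case $|A|=1$ of (8) is $b$-status privacy. ∎

### C.2 Above the Threshold

Let $k$ attain $G(\eta)$ and put $\beta=e^{-\eta k}$, so that $k\beta\theta=R>1$. Take $N=k^T$ people, all with import hazard $\eta$.

At step $t$ there are $k^{t-1}$ disjoint communities of size $k$, with certain transmission inside each. Everyone else is isolated. At step $t+1$, each member of a step-$t$ community forms a new community with $k-1$ people who have not yet been in one. The carry-over probability is $\theta$ for members of step-$t$ communities and $0$ for everyone else.

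The communities thus form a $k$-ary tree. A child community is uninfected with probability $\beta$ if its parent is uninfected, and with probability $\beta(1-\theta)$ otherwise. Given the parent's status, its children's subtrees evolve independently.

The curator releases a constant until step $T$, and then releases whether $|I_T|+\mathrm{Lap}(1/\epsilon)\le0$. The answer "yes" has likelihood proportional to $e^{-\epsilon|I_T|}$.

For a community $n$ steps before the end, let $U$ be the number of infected people in its descendant communities at step $T$. Define
$$
L_n=\frac{\mathbb E[e^{-\epsilon U}\mid\text{community infected}]}{\mathbb E[e^{-\epsilon U}\mid\text{community uninfected}]}.
$$
Then $L_0=e^{-\epsilon k}<1$, and
$$
L_{n+1}=\left(1-\frac{\beta\theta(1-L_n)}{\beta+(1-\beta)L_n}\right)^k\le\big(1-\beta\theta(1-L_n)\big)^k.
$$
The right side is the generating function of the $\mathrm{Binomial}(k,\beta\theta)$ law, evaluated at $L_n$. This law has mean $R>1$. The generating function is increasing, and its iterates from any point of $[0,1)$ converge to the extinction probability $L_*<1$ of the associated branching process. The value $L_*$ does not depend on $\epsilon$.

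Hence, for every $\epsilon>0$ and all large $T$, the answer "yes" multiplies the odds that the first community was infected by at most $(1+L_*)/2<1$. Its prior probability of infection is $1-\beta$. The posterior hazard of its members is therefore smaller than the prior hazard by at least a factor that exceeds $1$ and depends only on $\eta$ and $\theta$. Any $b_0>1$ below that factor proves (ii). ∎
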